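# Two-Sided Rényi Common Information for Doubly Symmetric Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi common information of order $\alpha>1$ penalizes a synthesized distribution for exceeding its target, and that of order $-\beta<0$ penalizes it for falling short. We ask what rate one code needs to meet both requirements. For the doubly symmetric binary source with crossover probability $\epsilon\in(0,1/2)$, and for every $\alpha\in(1,\infty]$, we prove that the second requirement costs no extra rate if and only if $\beta\le\epsilon/(1-2\epsilon)$. For $\alpha=\infty$ we find an analytic expression for the rate on an explicit interval of $\beta$ that extends past this threshold. The interval is the largest possible up to an absolute constant factor. The case $\alpha=\beta=\infty$ is entrywise relative-error approximation by matrices of small nonnegative rank. There we give bounds which show that the rate is $\log2-(\frac34+o(1))\epsilon^2$ nats as $\epsilon\to0$, and is asymptotic to $3/2$ times the exact common information as $\epsilon\to1/2$.

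## I. Introduction

Two terminals that share a random message and cannot communicate produce a mixture of product distributions. Wyner [1] found the least message rate $C_{\mathsf W}$ at which such a mixture approximates a memoryless source in normalized relative entropy. Yu and Tan [2], [3] used the Rényi divergence of order $\alpha$ instead, which gives the Rényi common information $T_\alpha$. For the doubly symmetric binary source (DSBS), they computed $T_\infty$ and showed that it equals the exact common information of Kumar, Li and El Gamal [4] and exceeds $C_{\mathsf W}$ [5]. Yu [6] computed $T_\alpha$ for this source at all orders in $(1,\infty)$. He later determined the exact common information of bivariate Gaussian sources [7] and of all finite sources [8].

The paper [6] also studies negative orders. For the DSBS it proves that $T_{-\beta}=C_{\mathsf W}$ for all $\beta>0$, under a condition on the crossover probability $\epsilon$. This is Condition 1 of [6], which is checked there numerically for $\epsilon\ge0.056$.

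The two signs control different errors. An order $\alpha>1$ guards against outcomes that are made too likely, and a negative order guards against outcomes that are made too unlikely. A simulator that is to be trusted on rare events needs both guarantees, but the known results obtain them from different codes. Can one code give both at the larger of the two rates?

Two-sided Rényi criteria were used in [9] for simulating one random variable from another. We know of no earlier treatment for common information. For the DSBS, the results above only place the required rate between $\max\{T_\alpha,T_{-\beta}\}$ and the trivial value $\log 2$.

### A. Our Contributions

We show that the DSBS has a phase transition at $\beta^*=\epsilon/(1-2\epsilon)$, for all $\epsilon\in(0,1/2)$ and $\alpha\in(1,\infty]$. Up to and including $\beta^*$, the two-sided rate is $T_\alpha$. Beyond $\beta^*$ it is strictly larger, even when the negative order alone needs only $C_{\mathsf W}$. The threshold does not depend on $\alpha$.

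For $\alpha=\infty$ we determine the rate exactly for $\beta$ up to an explicit $\beta_1>\beta^*$. We prove that the formula fails when $\beta$ exceeds a constant multiple of $\beta_1$, because a code that merges many product distributions into one does better. For $\alpha=\beta=\infty$, that code has the optimal leading constants as $\epsilon\to0$ and as $\epsilon\to1/2$.

Our basic codes build on the truncated codes of [3], [5] and the type-by-type analysis of [6], [10]. Our converses condition a code on an atypically small Hamming distance and then recouple its outputs at other distances. For this we use the opposite-order coupling of [8] and, as in [6], convexity in the squared bias.

### B. Notations

Logarithms are natural, $\bar q=1-q$, $[x]^+=\max\{x,0\}$, and $\infty\cdot0=0$. We write $H(q)$ and $D(q\|q')$ for the binary entropy and relative entropy, and put
$$\iota(q)=\log2-H(q),\qquad h(z)=H\big(\tfrac{1-\sqrt z}2\big).$$
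The Rényi divergence is $D_{1+s}(P\|Q)=\frac1s\log\sum P^{1+s}Q^{-s}$, with $D_\infty(P\|Q)=\log\max P/Q$.

Throughout, $\epsilon\in(0,1/2)$ and
$$\tau=1-2\epsilon,\qquad \rho=\epsilon/\bar\epsilon,\qquad L=\log(1/\rho),\qquad a=(1-\sqrt\tau)/2,$$
$$b=a^2/\bar\epsilon,\qquad c=1-2b=\sqrt\tau/\bar\epsilon=\sqrt{1-\rho^2},\qquad \ell=\log(1+c).$$
Then $\cosh(L+\ell)=1/\rho$, $\tanh(L+\ell)=c$ and $C_{\mathsf W}=\bar\epsilon\,\iota(b)$. Bold letters denote binary sequences of length $n$, and $d$ is the Hamming distance. The $n$-fold product of $\pi=\mathrm{DSBS}(\epsilon)$ is
$$\pi^n(\mathbf x,\mathbf y)=(\bar\epsilon/2)^n\rho^{d(\mathbf x,\mathbf y)}.$$

For $t\in\mathbb R$ and $\xi,\eta\in[-1,1]$, define
$$\Xi_t(\xi,\eta)=\max\{-I(X;Y)-t\,\mathbb P(X\ne Y)\},$$
where the maximum is over $\pm1$-valued $X,Y$ with means $\xi,\eta$. For $z\in[0,1]$, write $\Xi_t(z)=\Xi_t(\sqrt z,\sqrt z)$.

### C. Problem Formulation

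A code of rate $R$ consists of a message $M$, uniform on at most $e^{nR}$ values, and channels $P_{\mathbf X|M}$ and $P_{\mathbf Y|M}$ that act independently. Let $P=P_{\mathbf{XY}}$ be its output distribution.

For $\alpha\in(1,\infty]$ and $\beta\in(0,\infty]$, the *two-sided Rényi common information* $T_{\alpha,-\beta}$ is the infimum of the rates of code sequences such that
$$D_\alpha(P\|\pi^n)\to0\quad\text{and}\quad D_{1+\beta}(\pi^n\|P)\to0. \tag{1}$$
The first condition alone defines $T_\alpha$, and the second alone defines $T_{-\beta}$. Requiring only that both divergences be $o(n)$ defines $\widetilde T_{\alpha,-\beta}\le T_{\alpha,-\beta}$. Both quantities are nondecreasing in $\alpha$ and $\beta$. All our lower bounds also hold for nonuniform $M$.

## II. Main Results

For $\alpha=1+s<\infty$ let $g_\alpha(z)=\frac1s\Xi_{-sL}(z)$, and let $g_\infty(z)=L(1-\sqrt z)$. Put
$$\chi(z)=\log(2/\bar\epsilon)-2h(z)+g_\alpha(z),\qquad \Gamma_\alpha=\chi(\tau).$$
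This is the value of $T_\alpha$ found in [5], [6]. It satisfies $\Gamma_\alpha\ge C_{\mathsf W}$, and $\Gamma_\infty=\sqrt\tau\,\ell$.

**Theorem 1 (Phase Transition).** *Let $\alpha\in(1,\infty]$ and $\beta^*=\epsilon/(1-2\epsilon)$.*

1. *If $\beta\le\beta^*$, then $\widetilde T_{\alpha,-\beta}=T_{\alpha,-\beta}=\Gamma_\alpha$.*
2. *If $\beta>\beta^*$, then $T_{\alpha,-\beta}\ge\widetilde T_{\alpha,-\beta}>\Gamma_\alpha$.*

In particular, whenever Condition 1 of [6] holds, $T_{\alpha,-\beta}>\max\{T_\alpha,T_{-\beta}\}$ exactly when $\beta>\beta^*$.

To describe the rate beyond the threshold, define
$$y_\kappa=\begin{cases}L+(1-\kappa)\ell,&0\le\kappa\le1,\\ L/\kappa,&\kappa\ge1,\end{cases}\qquad \psi(\kappa)=L-\max\{1,\kappa\}\log\cosh y_\kappa,$$
and, for finite $\beta$,
$$\gamma(\kappa)=\frac1{\beta\kappa}\log\big(\epsilon+\bar\epsilon e^{\beta\psi(\kappa)}\big),\qquad \Gamma_{\infty,-\beta}=\sup_{\kappa>0}\gamma(\kappa).$$

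**Theorem 2 (Analytic Expression for $\alpha=\infty$).** *Let $0<\beta<\infty$ and*
$$\beta_1=\max\Big\{1,\ \beta^*+\frac1{2\ell},\ \frac{\tau^2}{8\epsilon\bar\epsilon}\Big\}.$$

1. *We have $T_{\infty,-\beta}\le\Gamma_{\infty,-\beta}$.*
2. *If $\beta\le\beta_1$, then $\widetilde T_{\infty,-\beta}=T_{\infty,-\beta}=\Gamma_{\infty,-\beta}$.*
3. *If $\beta\ge67/(\epsilon\tau)$, then $T_{\infty,-\beta}<\Gamma_{\infty,-\beta}$.*

We have $\beta_1\ge1/(16\epsilon\tau)$. To see this, use the third term in $\beta_1$ for $\epsilon\le1/10$, the first for $1/10\le\epsilon\le1/8$, and the second, which exceeds $1/(2\tau)$, for $\epsilon\ge1/8$. So the first failure of the formula occurs at $\beta=\Theta(1/(\epsilon\tau))$, uniformly in $\epsilon$.

For $\alpha=\beta=\infty$, condition (1) says that $P=(1+o(1))\pi^n$ uniformly over all entries.

**Theorem 3 (Entrywise Approximation).** *We have*
$$\log\frac2{1+\rho^2}\le\widetilde T_{\infty,-\infty}\le T_{\infty,-\infty}\le\log\frac4{(1+c)(2-c)^2}<\log2. \tag{2}$$
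*Moreover, $\widetilde T_{\infty,-\infty}$ and $T_{\infty,-\infty}$ both equal*
$$\log2-\big(\tfrac34+o(1)\big)\epsilon^2\quad\text{as }\epsilon\to0,\qquad\qquad 3\tau+O(\tau^{3/2})\quad\text{as }\epsilon\to\tfrac12 .$$

As $\epsilon\to1/2$, we have $C_{\mathsf W}\sim\tau$ and $\Gamma_\infty\sim2\tau$. So Wyner's, the exact and the entrywise common informations are asymptotically in the ratio $1:2:3$. For $\epsilon=0.3$, the first two are about $0.350$ and $0.407$, and the third lies between $0.524$ and $0.559$.

## III. Discussion

The value of $\beta^*$ has a heuristic explanation. The known optimal codes for $\alpha>1$ add noise of weight almost exactly $na$ at each terminal. With the weights fixed, $d(\mathbf X,\mathbf Y)$ has variance about $n\epsilon^2$, whereas under $\pi^n$ it has variance $n\epsilon\bar\epsilon$. For centered Gaussians with these variances, the divergence of order $1+\beta$ of the wider from the narrower is finite exactly when $\beta<\beta^*$. Theorem 1 shows that no other code of the same rate moves this threshold.

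Wyner's common information governs the nonnegative rank of $\ell_1$-approximations of $\pi^n$; see [11], [12]. In [6], $T_\alpha$ is likewise read as the exponent of an approximate nonnegative rank. Theorem 3 treats the usual two-sided relative error. Our converses allow nonuniform messages, so its bounds apply to the least nonnegative rank of a matrix within any fixed factor greater than $1$ of $\pi^n$ in every entry. This rank is exponentially smaller than the exact rank $2^n$. By Theorem 1, it is exponentially larger than $e^{n\Gamma_\infty}$.

We do not determine the exact rate for finite $\alpha$ and $\beta>\beta^*$, or for $\alpha=\infty$ and $\beta>\beta_1$. In particular, we do not claim that the upper bound in (2) is tight at a fixed $\epsilon$.

## IV. Proof of Theorem 1

### A. Upper Bound for $\beta\le\beta^*$

Let $p(\mathbf x|\mathbf w)$ be the $n$-fold binary symmetric channel with crossover probability $a$. For uniform $\mathbf W$ we have $\pi^n(\mathbf x,\mathbf y)=\mathbb E[p(\mathbf x|\mathbf W)p(\mathbf y|\mathbf W)]$. Put $\jmath(\mathbf w,\mathbf x)=(n/2-d(\mathbf w,\mathbf x))\ell$.

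Given $\omega\in\{1,\infty\}$, $R_0,R_1\ge0$ and $\delta\in(0,\epsilon)$, define
$$f_{\mathbf w}(\mathbf x)=p(\mathbf x|\mathbf w)\exp\big\{-\omega[\jmath(\mathbf w,\mathbf x)-n(R_1/2+\delta)]^+\big\}.$$
The *damped code* has $N=\lceil e^{n(R_0+3\delta)}\rceil$ independent uniform codewords $\mathbf W_k$. On message $k$, each terminal samples from the distribution proportional to $f_{\mathbf W_k}$. The following lemma is proved in Appendix A.

**Lemma 1 (Damped Codes).** *Let $\beta<\infty$. Suppose that for every $r\in[0,\epsilon]$ there is $q\in[b,1/2]$ with*
$$\bar r\,\iota(q)\le R_0,\qquad \bar rD(q\|b)+\omega[\bar r(1-2q)\ell-R_1]^+\le D(r\|\epsilon)/\beta. \tag{3}$$
*Then $\sum_{\mathbf x}f_{\mathbf w}(\mathbf x)\to1$, and $D_{1+\beta}(\pi^n\|P)\to0$ in probability. If $R_0=R_1$, then also $D_\infty(P\|\pi^n)\to0$ in probability.*

For $q\in[b,1/2]$ we have
$$\iota(q)+2qL=(1-2q)\ell+D(q\|b),\qquad \iota(q)\le(1-2q)\ell. \tag{4}$$
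The identity follows from $2\bar b=e^\ell$ and $4b\bar b=\rho^2$. The inequality holds at both endpoints, and hence throughout by convexity.

Take $\omega=\infty$ and $R_1=\Gamma_\infty$, and choose $q$ by $\bar r(1-2q)=\sqrt\tau$. The bracket in (3) then vanishes. Along this curve,
$$\frac{d}{dr}[\bar r\iota(q)]=-\frac12\log\Big(1-\frac\tau{\bar r^2}\Big)>0,$$
so $\bar r\iota(q)\le C_{\mathsf W}$. By (4), $\bar rD(q\|b)$ and its derivative vanish at $r=\epsilon$. Since $\bar r^2-\tau\ge\epsilon^2\ge\epsilon r$,
$$\frac{d^2}{dr^2}[\bar rD(q\|b)]=\frac\tau{\bar r(\bar r^2-\tau)}\le\frac{\tau}{\epsilon r\bar r}=\frac1{\beta^*}\frac{d^2}{dr^2}D(r\|\epsilon).$$
Thus (3) holds for all $\beta\le\beta^*$ and $R_0\ge C_{\mathsf W}$. Taking $R_0=\Gamma_\infty$ and $\delta\downarrow0$ settles $\alpha=\infty$.

Now let $\alpha=1+s<\infty$. Let $\mathsf p$ be the law of two independent $\mathrm{Bern}(a)$ bits $(u,v)$. The ratio $J=\mathsf p/\pi$ takes the decreasing values $2\bar b,1,2b$ at $u+v=0,1,2$. Hence, for some $\nu\ge0$, the law $Q_\nu\propto\mathsf pJ^se^{\nu(u+v)}$ has both marginals $\mathrm{Bern}(a)$. By the definition of $\Gamma_\alpha$,
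$$\log\mathbb E_{\mathsf p}\big[J^se^{\nu(u+v)}\big]-2\nu a=s\,\mathbb E_{Q_\nu}\log J-D(Q_\nu\|\mathsf p)\le s\Gamma_\alpha .$$

Let $(\mathbf X,\mathbf Y)\sim\pi^n$ be independent of the codebook. Put $\Theta_k=f_{\mathbf W_k}(\mathbf X)f_{\mathbf W_k}(\mathbf Y)/\pi^n(\mathbf X,\mathbf Y)$, and let $\Theta$ be the average of the $\Theta_k$. Since $f_{\mathbf w}$ vanishes at distances below $n(a-\delta/\ell)$ from $\mathbf w$, the last display gives
$$\mathbb E\,\Theta_1^\alpha\le e^{n(s\Gamma_\alpha+2\nu\delta/\ell)}.$$
Choose $R_0=\Gamma_\alpha+2\nu\delta/(s\ell)$, so that $N^{-s}\mathbb E\,\Theta_1^\alpha\to0$.

Given $(\mathbf X,\mathbf Y)$, the $\Theta_k$ are independent with mean at most $1$. For $\delta'>0$ and $x,y\ge0$, we have $(x+y)^s\le(1+\delta')^sx^s+(1+1/\delta')^sy^s$. Separating $\Theta_1/N$ from the rest of $\Theta$ gives
$$\mathbb E\,\Theta^\alpha=\mathbb E[\Theta_1\Theta^s]\le(1+\delta')^s(\mathbb E\,\Theta^\alpha)^{s/\alpha}+o(1).$$
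So $\limsup\mathbb E\,\Theta^\alpha\le1$, and therefore $\mathbb E\,e^{sD_\alpha(P\|\pi^n)}\to1$. Both divergences thus vanish in probability, and some sequence of codebooks satisfies (1). Finally let $\delta\downarrow0$.

### B. Lower Bound

For a pair $(\xi,\eta)$, write $S=(\xi+\eta)/2$ and $\Delta=(\xi-\eta)/2$. Let $\mathsf r_\lambda$ be the inverse of the decreasing map $r\mapsto\bar r^2-e^{2\lambda}r^2$ on $[0,1]$. Put $G_t(x)=2h(x^2)+\Xi_t(x^2)$. The next lemma, proved in Appendix B, plays the role that the splitting and convexity lemmas play in [6].

**Lemma 2 (Couplings of Two Bits).**

1. *We have $\Xi_t(\xi,\eta)=-\int_0^t\mathsf r_\lambda(S^2-e^{2\lambda}\Delta^2)\,d\lambda$.*
2. *The function $\Xi_t(z)$ is convex, and $|\Xi_t'(z)|\le|t|/(2\sqrt z)$. It is nondecreasing if $t\ge0$ and nonincreasing if $t\le0$.*
3. *If $t\le0$, then $\Xi_t(\xi,\eta)\ge\Xi_t(S^2)$. If $t\ge0$, then*
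$$\Xi_t\big(\tfrac{\xi^2+\eta^2}2\big)-te^{2t}\Delta^2\le\Xi_t(\xi,\eta)\le\tfrac12\big[\Xi_t(\xi^2)+\Xi_t(\eta^2)\big].$$
4. *For every real $y$, $G_t(x)\le\log(2\cosh y+2e^{-t})-yx$. Equality holds, and $G_t'(x)=-y$, at $x=\sinh y/(\cosh y+e^{-t})$.*
5. *If $t\ge0$ and $\min\{2t,3t^2\}\le4\kappa$, then $2\kappa h(z)+\Xi_t(z)$ is concave on $[0,1]$.*

All our converses follow from the next statement, proved in Appendix C. Here $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$ and $1/\infty=0$.

**Proposition 1 (Single-Letter Constraints).** *Let $R>\widetilde T_{\alpha,-\beta}$ and $r\in[0,\epsilon]$. There are a number $\Lambda\ge0$ and a random pair $(\xi,\eta)\in[-1,1]^2$ with the following properties. Let $Z$ be $\xi^2$ or $\eta^2$ according to an independent fair coin. For all $t\ge0$,*
$$\Lambda\le\mathbb E\,\Xi_t(Z)+tr+(1+1/\beta)D(r\|\epsilon), \tag{5}$$
$$R\ge\log(2/\bar\epsilon)-2\mathbb Eh(Z)-\alpha'\Lambda+\mathbb Eg_\alpha(S^2), \tag{6}$$
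$$R\ge\log2+H(r)-tr-\mathbb EG_t(\sqrt Z). \tag{7}$$
*If $\alpha=\infty$, then for all $t'\ge0$,*
$$\Lambda\ge\mathbb E\,\Xi_{t'}(\xi,\eta)-\log(\bar\epsilon+\epsilon e^{-t'}). \tag{8}$$
*If $\alpha=\infty$ and $r=0$, then also $\mathbb E[\xi\eta]\ge0$ and*
$$\Lambda\ge\Xi_{t'}(\mathbb E[\xi\eta])-\log(\bar\epsilon+\epsilon e^{-t'}). \tag{9}$$

Since $L/2=\operatorname{artanh}\tau$, Lemma 2(2) gives
$$\chi'(\tau)\ge\frac{\operatorname{artanh}\sqrt\tau-L/2}{\sqrt\tau}>0.$$
For $t>0$, set
$$r=\mathsf r_t(\tau),\qquad \kappa=\frac{\Xi_t'(\tau)}{\chi'(\tau)}=\frac{t}{2\chi'(\tau)}+O(t^2).$$
Take $t$ so small that $1/\kappa\ge\alpha'$ and $3t^2\le4\kappa$. Apply Proposition 1, and let $z=\mathbb EZ$.

The function $g_\alpha$ is convex and nonincreasing, so $\mathbb Eg_\alpha(S^2)\ge g_\alpha(z)$. Since $\Lambda\ge0$, we may replace $\alpha'$ by $1/\kappa$ in (6). Then (5), Lemma 2(5) and Jensen's inequality yield
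$$R\ge\chi(z)-\frac1\kappa\Big[\Xi_t(z)+tr+(1+1/\beta)D(r\|\epsilon)\Big].$$
The right side is convex in $z$ and stationary at $z=\tau$, so we may replace $z$ by $\tau$.

Implicit differentiation gives $\mathsf r_\lambda(\tau)=\epsilon-\epsilon^2\lambda+O(\lambda^2)$. Hence
$$\Xi_t(\tau)+tr=-\tfrac12\epsilon^2t^2+O(t^3),\qquad D(r\|\epsilon)=\tfrac12\rho\epsilon^2t^2+O(t^3),$$
and so
$$\widetilde T_{\alpha,-\beta}\ge\Gamma_\alpha+\chi'(\tau)\epsilon^2\big[1-(1+1/\beta)\rho\big]t+O(t^2).$$
Letting $t\downarrow0$ gives $\widetilde T_{\alpha,-\beta}\ge\Gamma_\alpha$ for every $\beta$. The bracket is positive exactly when $\beta>\beta^*$, and then a small $t>0$ gives strict inequality. ∎

## V. Proof of Theorem 2

Let $\sigma(x)=\rho e^{-x}/(1+\rho e^{-x})$. On $[0,\infty)$ this function is convex and decreases from $\epsilon$. The Gibbs variational formula gives
$$\kappa\gamma(\kappa)=\max_{r}\{\bar r\psi(\kappa)-D(r\|\epsilon)/\beta\}, \tag{10}$$
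with the maximum at $r=\sigma(\beta\psi(\kappa))$. On $[0,1]$,
$$\psi(0)=0,\qquad\psi'(\kappa)=\ell\tanh y_\kappa,\qquad\psi''(\kappa)=-\ell^2/\cosh^2y_\kappa. \tag{11}$$
In particular, $\psi(\kappa)\le\kappa c\ell$ on $[0,1]$, and $\gamma(0+)=\Gamma_\infty$.

### A. Upper Bound

We verify (3) with $\omega=1$ and $R_0=R_1=R:=\Gamma_{\infty,-\beta}$. For $r=\epsilon$, take $q=b$. For $r<\epsilon$, put $x=D(r\|\epsilon)/(\beta\bar r)$. By (4), it suffices to find $q$ with
$$D(q\|b)\le x,\qquad \bar r\big(\iota(q)+[2qL-x]^+\big)\le R. \tag{12}$$

The numbers $q_\kappa=(1-\tanh y_\kappa)/2$ increase continuously from $b$ to $1/2$. Substitution shows that
$$\psi(\kappa)=\begin{cases}D(q_\kappa\|b)+\kappa(1-2q_\kappa)\ell,&\kappa\le1,\\ \kappa\,\iota(q_\kappa)+2q_\kappa L,&\kappa\ge1.\end{cases}$$
If $x\ge L$, then $q=1/2$ satisfies (12). Otherwise take $q=q_\kappa$, with $\kappa$ chosen as follows.

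- If $x\le D(q_1\|b)$, choose $\kappa\in(0,1]$ with $D(q_\kappa\|b)=x$.
- If $D(q_1\|b)<x\le2q_1L$, choose $\kappa=1$.
- If $2q_1L<x<L$, choose $\kappa>1$ with $2q_\kappa L=x$.

In each case (4) gives $D(q\|b)\le x$ and $\iota(q)+[2qL-x]^+=(\psi(\kappa)-x)/\kappa$. So (12) follows from (10). Lemma 1 now proves Statement 1.

### B. Lower Bound for $\beta\le\beta_1$

Let $R>\widetilde T_{\infty,-\beta}$. We abbreviate $D=D(r\|\epsilon)$ and $\psi=\psi(\kappa)$.

**Step 1: $R\ge\gamma(\kappa)$ for all $\kappa\ge1$ and all finite $\beta$.** Take $r=\sigma(\beta\psi)$, $y=L/\kappa$ and $e^{-t}=(r/\bar r)\cosh y$. Then $t\ge0$, because $\rho\cosh L\le1$. Since $\mathbb E|S|\le\mathbb E\sqrt Z$, inequalities (5) and (6) give
$$R\ge\log2+H(r)-tr-\mathbb EG_t(\sqrt Z)+L(\bar r-\mathbb E\sqrt Z)-D/\beta.$$
Average this with (7), using weights $1/\kappa$ and $1-1/\kappa$. By Lemma 2(4),
$$R\ge\log2+H(r)-tr-\log\frac{2\cosh y}{\bar r}+y\bar r-\frac D{\beta\kappa}=\bar r(y-\log\cosh y)-\frac D{\beta\kappa}=\gamma(\kappa).$$

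**Step 2: the range $1\le\beta\le\tau^2/(8\epsilon\bar\epsilon)$.** By Step 1, it suffices to show that $\gamma$ is nondecreasing on $(0,1]$. With $r=\sigma(\beta\psi)$, equations (10) and (11) give
$$\kappa^2\gamma'(\kappa)=\frac D\beta-\bar r(\psi-\kappa\psi')\ge\frac D\beta-\frac{\kappa^2\ell^2}{2\cosh^2L}.$$
Let $x=\beta\psi$. Then $\beta\kappa\ell\tanh L\le x\le\beta\log2$, so $2+2x+x^2\le4\beta^2$. Therefore
$$D=\int_0^xu\,\sigma(u)(1-\sigma(u))\,du\ge\epsilon\bar\epsilon\int_0^xue^{-u}du\ge\frac{\epsilon\bar\epsilon x^2}{2+2x+x^2}\ge\frac{\epsilon\bar\epsilon\kappa^2\ell^2\tanh^2L}4 .$$
So $\gamma'\ge0$ whenever $\beta\le\frac12\epsilon\bar\epsilon\sinh^2L=\tau^2/(8\epsilon\bar\epsilon)$.

**Step 3: parameters for $\beta\le\max\{1,\beta^*+1/(2\ell)\}$.** Let $B=[\beta-\beta^*]^+c\ell$. We claim that
$$(1+\beta)c\ell\le2,\qquad B\le\min\{1,L/c\}. \tag{13}$$
Suppose first that $\beta\le\beta^*+1/(2\ell)$. Then $B\le c/2$, and $c^2=1-e^{-2L}\le2L$. Also $(1+\beta^*)c^2=1/\bar\epsilon\le2$ and $\ell\le c-c^2/4$, so $(1+\beta)c\ell\le2\ell/c+c/2\le2$. In the remaining case, $\beta\le1$ and $\beta^*<1/2$. Then $L>1$, and (13) follows from $c\ell<1$.

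Theorem 1 and Step 1 give $R\ge\max\{\gamma(0+),\gamma(1)\}$. It remains to treat a maximizer $\kappa\in(0,1)$ of $\gamma$ on $(0,1]$.

For $k\in[0,1]$, define
$$m(k)=\big(1-\sigma(\beta\psi(k))\big)\tanh y_k,\qquad r'(k)=1-m(k)/c.$$
Here the prime is only a label. We have $\tanh y_k=(1-\rho^2e^{2\psi(k)})^{1/2}$. Convexity of $x\mapsto-\frac12\log(1-\rho^2e^{2x})$ then gives $c/\tanh y_k\ge e^{\epsilon\beta^*\psi(k)}$. Moreover, $\log(1+\rho e^{-x})$ is decreasing and $\epsilon$-Lipschitz on $[0,\infty)$. Hence
$$\frac1{1-r'(k)}\ge\big(1+\rho e^{-\beta\psi(k)}\big)e^{\epsilon\beta^*\psi(k)}\ge1+\rho e^{-[\beta-\beta^*]^+\psi(k)}\ge1+\rho e^{-Bk}.$$
That is, $r'(k)\ge\sigma(Bk)$.

Write $m=m(\kappa)$ and $r'=r'(\kappa)$. The derivative of $k\gamma(k)$ is $\ell m(k)$, so $\gamma'(\kappa)=0$ implies
$$\ell m=\frac\ell\kappa\int_0^\kappa m(k)\,dk=\gamma(\kappa)\ge\Gamma_\infty=\ell c\bar\epsilon.$$
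Thus $r'\le\epsilon$. Also $r'$ is the average of $r'(k)$ over $[0,\kappa]$, so Jensen's inequality gives $r'\ge\sigma(B\kappa/2)$. Consequently $r'=\sigma(t')$ for some $t'\in[0,B\kappa/2]$.

Put $r=\sigma(\beta\psi)$ and $t=(1+\beta)\psi$. By (13), and since $m\le c$ and $(1-\kappa)e^\kappa\le1$,
$$t\le2\kappa,\qquad(1-\kappa)t'e^{2t'}\le t'\le\frac{\kappa L}{2m}. \tag{14}$$

**Step 4: combining the constraints.** Apply Proposition 1 at this $r$. Let $z=\mathbb EZ$ and $v=\mathbb E\Delta^2$, so that $\mathbb ES^2=z-v$. Use $|S|\le(S^2+m^2)/(2m)$ in (6), and Lemma 2(2)–(3) in (8). This gives
$$R\ge\log\frac2{\bar\epsilon}-2\mathbb Eh(Z)-\Lambda+L\Big(1-\frac{z+m^2}{2m}\Big)+\frac{Lv}{2m},$$
$$\Lambda\ge\Xi_{t'}(z)-t'e^{2t'}v-\log(\bar\epsilon/\bar r').$$
Combine these with (5), using weights $\kappa$, $1-\kappa$ and $1$, so that $\Lambda$ cancels. By (14), the coefficient of $v$ is nonnegative and Lemma 2(5) applies. Hence $\kappa R\ge\Phi(z)$, where
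$$\Phi(z)=-2\kappa h(z)-\Xi_t(z)+(1-\kappa)\Xi_{t'}(z)+\kappa L\Big(1-\frac{z+m^2}{2m}\Big)+C,$$
$$C=\kappa\log(2/\bar\epsilon)-(1-\kappa)\log(\bar\epsilon/\bar r')-tr-(1+1/\beta)D.$$
The function $\Phi$ is convex. Its first three terms equal $-G_t(\sqrt z)+(1-\kappa)G_{t'}(\sqrt z)$.

Our choices satisfy
$$e^{-t}=\frac r{\bar r}\cosh y_\kappa,\qquad e^{-t'}=\frac{r'}{\bar r'}\cosh y_0,\qquad m=\bar r\tanh y_\kappa=\bar r'\tanh y_0 .$$
By Lemma 2(4), $G_t'(m)=-y_\kappa$ and $G_{t'}'(m)=-y_0$, and
$$G_t(m)=\log\frac{2\cosh y_\kappa}{\bar r}-y_\kappa m,\qquad G_{t'}(m)=\log\frac2{\rho\bar r'}-y_0m.$$
Since $y_\kappa=(1-\kappa)y_0+\kappa L$, the function $\Phi$ is stationary at $m^2$. Using $D=\log(\bar r/\bar\epsilon)-r\beta\psi$, we conclude that
$$\kappa R\ge\Phi(m^2)=\psi+\log(\bar r/\bar\epsilon)-tr-(1+1/\beta)D=\bar r\psi-D/\beta=\kappa\gamma(\kappa).$$
This proves Statement 2.

### C. Strict Inequality for Large $\beta$

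The upper bound in (2), proved in the next section, equals $2\psi(1/2)$. By (11), $\psi(\kappa)+\rho^2\ell^2\kappa^2/2$ is concave on $[0,1]$ and vanishes at $0$. Together with $\log\bar\epsilon\ge-\rho$, this gives
$$\gamma(1/4)\ge4\psi(1/4)-4\rho/\beta\ge2\psi(1/2)+\rho^2\ell^2/8-4\rho/\beta.$$
So $\Gamma_{\infty,-\beta}>T_{\infty,-\infty}\ge T_{\infty,-\beta}$ when $\beta>32/(\rho\ell^2)$. Finally, $\ell\ge c\log2$ and $\rho c^2\ge\epsilon\tau$ give $32/(\rho\ell^2)<67/(\epsilon\tau)$. ∎

## VI. Proof of Theorem 3

### A. Upper Bound

Pairs at small distance arise from unusually small noise weights in $p(\cdot|\mathbf w)$. We supply them by merging many such small spheres into one message. The number merged is kept low enough that the cross terms are negligible.

Define $a_1$ by $a_1/\bar a_1=\rho a/\bar a$. Since $a/\bar a<\rho<1$ and $b/\bar b=(a/\bar a)^2$, we have $b<a_1<a$. Fix $a_0\in(b,a_1)$, and put
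$$R_2=\log(2\bar\epsilon)+2D(a_0\|a)+2a_1L.$$
We will construct a random function $F\ge0$ such that, uniformly,
$$\sum_{\mathbf x}F(\mathbf x)=1+o(1),\qquad \frac{\mathbb E[F(\mathbf x)F(\mathbf y)]}{\pi^n(\mathbf x,\mathbf y)}=1+o(1),\qquad \frac{F(\mathbf x)F(\mathbf y)}{\pi^n(\mathbf x,\mathbf y)}\le e^{nR_2+o(n)}. \tag{15}$$

This suffices. Give each message an independent copy of $F$, normalized and used at both terminals. The sampling bound of Appendix A then shows that $T_{\infty,-\infty}\le R_2$. Moreover,
$$D(a_1\|a)+a_1L=-\log(\bar a+a\rho),\qquad \bar a+a\rho=\bar a(2-c),\qquad 2\bar a^2=\bar\epsilon(1+c).$$
So $R_2$ tends to the upper bound in (2) as $a_0\uparrow a_1$.

**Construction.** Let $k=\lceil n^{3/4}\rceil$. Choose $j_0$ uniformly among the $k$ consecutive integers starting at $\lceil na_0\rceil$. Partition the integers into $[j_0,\infty)$ and consecutive windows of length $k$ below $j_0$. Keep only the windows that meet $[nb-n^{2/3},\infty)$.

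Draw $\mathbf W$ uniformly and independently of $j_0$, and let $\mathcal A=\{\mathbf x:|d(\mathbf x,\mathbf W)-na_1|\le3k\}$. For each kept window $J$, choose $u=u_J\in[b,a_0]$ with $|j-nu|\le2k$ for all $j\in J$. Set
$$N_J=\big\lceil e^{2n(D(u\|a)-D(a_0\|a))}\big\rceil.$$
Draw $\mathbf V_{J,1},\dots,\mathbf V_{J,N_J}$ by passing $\mathbf W$ through independent binary symmetric channels whose crossover probability $\zeta$ satisfies $u\bar\zeta+\bar u\zeta=a_1$. Define
$$F_J(\mathbf x)=\frac{\mathbf 1\{\mathbf x\in\mathcal A\}}{\sqrt{N_J}}\sum_{i=1}^{N_J}p(\mathbf x|\mathbf V_{J,i})\,\mathbf 1\{d(\mathbf x,\mathbf V_{J,i})\in J\},$$
$$F(\mathbf x)=p(\mathbf x|\mathbf W)\,\mathbf 1\{d(\mathbf x,\mathbf W)\ge j_0\}+\sum_JF_J(\mathbf x).$$

We use two estimates. First, $d(\mathbf x,\mathbf v)\in J$ implies $p(\mathbf x|\mathbf v)=e^{-n(H(u)+D(u\|a))+o(n)}$. Second, for $\mathbf x\in\mathcal A$,
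$$\mathbb P\big(d(\mathbf x,\mathbf V_{J,i})\in J\mid\mathbf W,j_0\big)\le e^{n(H(u)-H(a_1))+o(n)}. \tag{16}$$
Indeed, this probability depends on $\mathbf x$ only through $d(\mathbf x,\mathbf W)$, and its sum over all $\mathbf x$ is $e^{nH(u)+o(n)}$.

**Mass.** The first term of $F$ has mass $1-o(1)$, since $a_0<a$. Each $F_J$ has mass at most $e^{-nD(a_0\|a)+o(n)}$. This proves the first part of (15).

**Second moment.** By (16),
$$\mathbb E[F_J(\mathbf x)\mid\mathbf W,j_0]\le e^{-n(D(a_0\|a)-D(a_1\|a))+o(n)}\,p(\mathbf x|\mathbf W).$$
The individual summands of $F$ are independent given $(\mathbf W,j_0)$. So products of distinct summands contribute $o(1)\pi^n(\mathbf x,\mathbf y)$ to $\mathbb E[F(\mathbf x)F(\mathbf y)]$.

For the other products, let $\mathbf V$ have the posterior law, proportional to $p(\mathbf x|\mathbf v)p(\mathbf y|\mathbf v)$. Given $j_0$, the first term of $F$ contributes $\pi^n(\mathbf x,\mathbf y)$ times the probability that $d(\mathbf x,\mathbf V)$ and $d(\mathbf y,\mathbf V)$ are both at least $j_0$. The window $J$ contributes $\pi^n(\mathbf x,\mathbf y)$ times the probability that both distances lie in $J$ and $\mathbf x,\mathbf y\in\mathcal A$. Here $\mathbf W$ is obtained from $\mathbf V$ by noise of level $\zeta$. Given that both distances lie in $J$, Chebyshev's inequality gives $\mathbf x,\mathbf y\in\mathcal A$ with probability $1-o(1)$.

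If $d(\mathbf x,\mathbf y)=nr$, the two distances have common mean $n(r/2+\bar rb)\ge nb$ and variance $O(n)$. So both lie within $n^{2/3}$ of this mean with probability $1-o(1)$. The random shift $j_0$ then separates them with probability $O(n^{2/3}/k)=o(1)$. This proves the second part of (15).

**Height.** We use the identity
$$2D(u\|a)+H(u)=D(u\|b)-\log\bar\epsilon. \tag{17}$$
Its right side increases on $[b,a_0]$. By (16), for $\mathbf x\in\mathcal A$ the expected number of nonzero summands of $F_J(\mathbf x)$ is therefore at most $e^{n(H(a_0)-H(a_1))+o(n)}$. So, outside an event of probability $e^{-\Omega(n^2)}$, this number is at most $n$ for all $\mathbf x$ and $J$. On the exceptional event we delete all the $F_J$. This preserves the first two parts of (15).

By (17), every $F_J$ is now at most $\bar\epsilon^{\,n}e^{nD(a_0\|a)+o(n)}$. The same bound holds for $p(\mathbf x|\mathbf W)$ at distance $j_0$, and $p$ decays by the factor $a/\bar a<\rho$ per unit of distance. Hence
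$$F(\mathbf x)\le\bar\epsilon^{\,n}e^{nD(a_0\|a)+o(n)}\rho^{d(\mathbf x,\mathbf W)-na_1}.$$
The triangle inequality gives the third part of (15).

### B. Lower Bounds

Step 1 of Section V-B, with $\kappa=1$ and $\beta\to\infty$, gives $\widetilde T_{\infty,-\infty}\ge\psi(1)=\log\frac2{1+\rho^2}$.

The upper bound in (2) equals $-\log(1-\frac34c^2+\frac14c^3)$. It is less than $\log2$ and has both expansions stated in the theorem. It remains to match these expansions from below.

Let $R>\widetilde T_{\infty,-\infty}$, and apply Proposition 1 with $r=0$. Since $\Xi_t(z)\downarrow-h(z)$ as $t\to\infty$, inequality (5) yields
$$0\le\Lambda\le-\mathbb Eh(Z)-\log\bar\epsilon. \tag{18}$$

**The limit $\epsilon\to1/2$.** Put $I=\log2-\mathbb Eh(Z)$. By (18), $I\ge\log(1+\tau)$. Since $\log2-h(z)\ge z/2$, we have $\mathbb E|S|\le\sqrt{2I}$. Thus (6) and (18) give
$$R\ge I+L(1-\sqrt{2I}).$$
The right side increases for $I\ge L^2/2$, and $L=2\tau+O(\tau^3)$. So $R\ge3\tau-O(\tau^{3/2})$.

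**The limit $\epsilon\to0$.** Use (18) to eliminate $\mathbb Eh(Z)$ from (6). Then apply (9) and the inequality $1-|S|\ge(1-\xi\eta)/2$. With $\theta=e^{-t'}$, we obtain
$$R\ge\log\frac2{1+\rho\theta}+\min_{z\in[0,1]}\Big\{\Xi_{t'}(z)+\frac L2(1-z)\Big\}.$$
Choose $A$ with $e^{-2A}=\rho^2/2$. Set $x=\tanh A$ and $\theta=\sinh(A-Lx)/\sinh A\in(0,1)$. Equality holds in Lemma 2(4) at this $x$ with $y=2A-Lx$. Hence the convex function in braces is stationary at $z=x^2$. Evaluating it there gives
$$R\ge\log\frac{2\big(1+\rho^4e^{2Lx}/4+\theta\rho^2e^{Lx}\big)}{(1+\rho\theta)(1+\rho^2/2)^2}+\frac L2(1-x)^2 .$$
As $\epsilon\to0$, we have $x=1-O(\rho^2)$, $e^{Lx}\sim1/\rho$ and $\theta\sim\rho/2$. So the right side is $\log2-(\frac34+o(1))\epsilon^2$. ∎

## Appendix A: Proof of Lemma 1

We use the following *sampling bound*, a form of the Chernoff bound. Suppose that $N$ i.i.d. variables lie in $[0,K]$ and have mean $\mu$, and that $N\mu/K$ grows exponentially in $n$. Then their average lies in $(1\pm1/n)\mu$, except with doubly exponentially small probability. The upper estimate also holds if $\mu$ only bounds the mean from above. We may therefore apply the bound to all $4^n$ pairs $(\mathbf x,\mathbf y)$ at once.

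At $r=\epsilon$, condition (3) forces $q=b$. So $\bar\epsilon\iota(b)\le R_0$ and $\sqrt\tau\ell\le R_1$. The mass of $f_{\mathbf w}$ does not depend on $\mathbf w$ and is at most $1$. It tends to $1$ by the law of large numbers.

Let $d(\mathbf x,\mathbf y)=nr$. Suppose $\mathbf w$ differs from $\mathbf x$ on a fraction $q$ of the coordinates where $\mathbf x$ and $\mathbf y$ agree. Since $2b\le e^{-\ell}$,
$$\frac{p(\mathbf x|\mathbf w)p(\mathbf y|\mathbf w)}{\pi^n(\mathbf x,\mathbf y)}=e^{n\bar r(\iota(q)-D(q\|b))}\le e^{n\bar r(1-2q)\ell}=e^{\jmath(\mathbf w,\mathbf x)+\jmath(\mathbf w,\mathbf y)}. \tag{19}$$
Thus $f_{\mathbf W}(\mathbf x)f_{\mathbf W}(\mathbf y)/\pi^n(\mathbf x,\mathbf y)$ is at most $e^{n(R_1+2\delta)}$ and has mean at most $1$. If $R_0=R_1$, the sampling bound gives $P\le(1+o(1))\pi^n$. We now bound $P$ from below.

*Pairs with $r\ge\epsilon-\delta$.* Under the posterior law of $\mathbf W$, the coordinates are independent. Each differs from $\mathbf x$ with probability $b$ where $\mathbf x$ and $\mathbf y$ agree, and is uniform elsewhere. By Chebyshev's inequality, the following holds with posterior probability $1-o(1)$, uniformly: neither $\mathbf x$ nor $\mathbf y$ is damped, and the ratio in (19) is at most $e^{n(R_0+2\delta)}$. Counting only such codewords, the sampling bound gives $P(\mathbf x,\mathbf y)\ge(1-o(1))\pi^n(\mathbf x,\mathbf y)$. These pairs contribute at most $1+o(1)$ to $\sum\pi^n(\pi^n/P)^\beta$.

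*Pairs with $r<\epsilon-\delta$.* Take $q$ from (3), and put $q'=(1-\delta)q+\delta b$. By convexity,
$$\bar r\iota(q')\le R_0+\delta,\qquad\bar rD(q'\|b)+\omega[\bar r(1-2q')\ell-R_1-\delta]^+\le(1-\delta)D(r\|\epsilon)/\beta.$$
Count only the codewords that, up to rounding, have fraction $q'$ and split the disagreeing coordinates evenly. A uniform codeword has this form with probability $e^{-n\bar r\iota(q')+o(n)}$. The sampling bound and (19) give
$$P(\mathbf x,\mathbf y)\ge\pi^n(\mathbf x,\mathbf y)\,e^{-n(1-\delta)D(r\|\epsilon)/\beta-o(n)}.$$
The pairs at distance $nr$ have $\pi^n$-probability at most $e^{-nD(r\|\epsilon)}$. So all pairs with $r<\epsilon-\delta$ together contribute at most $e^{-n\delta D(\epsilon-\delta\|\epsilon)+o(n)}\to0$. ∎

## Appendix B: Proof of Lemma 2

A coupling with $\mathbb P(X\ne Y)=r$ has cell probabilities $(\bar r\pm S)/2$ and $(r\pm\Delta)/2$. The objective is strictly concave in $r$, and its maximizer satisfies
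$$\bar r^2-S^2=e^{2t}(r^2-\Delta^2).$$
This also holds when a marginal is degenerate. By the envelope theorem, $\partial_t\Xi_t=-\mathsf r_t(S^2-e^{2t}\Delta^2)$. Since $\Xi_0=0$, Statement 1 follows.

The decreasing map $r\mapsto\bar r^2-e^{2\lambda}r^2$ is convex for $\lambda\le0$ and concave for $\lambda\ge0$. The same is true of its inverse $\mathsf r_\lambda$. At $r=\mathsf r_\lambda(z)$,
$$|\mathsf r_\lambda'(z)|=\frac1{2(\bar r+e^{2\lambda}r)}.$$
This is at most $1/(2\sqrt z)$ for $z>0$, and at most $1/2$ for $\lambda\ge0$. Statement 2 follows. For Statement 3, compare the argument $S^2-e^{2\lambda}\Delta^2$ with $S^2$ when $t\le0$. When $t\ge0$, compare it with $S^2+\Delta^2=(\xi^2+\eta^2)/2$, and use convexity for the upper bound.

Statement 4 is the Gibbs inequality for the weights $e^{y},e^{-t},e^{-t},e^{-y}$.

For Statement 5, let $\theta=e^{-t}$. Solving the equality condition in Statement 4 gives
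$$-G_t'(x)=\operatorname{artanh}x+\operatorname{arsinh}\frac{\theta x}{\sqrt{1-x^2}}.$$
Therefore
$$-\frac{d^2}{dx^2}\big[2\kappa h(x^2)+\Xi_t(x^2)\big]=\frac1{1-x^2}\Big[\frac\theta{\sqrt{1-(1-\theta^2)x^2}}-1+2\kappa\Big].$$
For $j\ge1$, the coefficient of $x^{2j}$ on the right is at least
$$\theta+\tfrac12\theta(1-\theta^2)-1+2\kappa=2\kappa-\tfrac12(1-\theta)^2(2+\theta).$$
This is nonnegative, because $(1-\theta)^2(2+\theta)\le\min\{2t,3t^2\}$. So all coefficients of degree at least two in the power series of $2\kappa h(z)+\Xi_t(z)$ are nonpositive. ∎

## Appendix C: Proof of Proposition 1

Take codes of rate $R$ for which both divergences are $o(n)$, and label the letters $\pm1$. The output distribution has full support, since the reverse divergence is finite. Define
$$Q=\mathrm{DSBS}(r)^{\otimes n}\,P_{M|\mathbf{XY}}.$$
Call $Q'$ a *recoupling* if it has the same $(M,\mathbf X)$- and $(M,\mathbf Y)$-marginals as $Q$. Since $P_{M\mathbf{XY}}=P_MP_{\mathbf X|M}P_{\mathbf Y|M}$, the number
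$$E=\tfrac1n\big[-\mathbb E_{Q'}\log P_{M\mathbf{XY}}-H_Q(M)\big]$$
is the same for every recoupling, and
$$D(Q'\|P_{M\mathbf{XY}})=nE-H_{Q'}(\mathbf{XY}|M). \tag{20}$$

**The pair $(\xi,\eta)$.** Let $U_i=(X_i,Y_i)$. Under $Q$, let $\xi_i^-,\eta_i^-$ be the conditional means of $X_i,Y_i$ given $(M,U^{i-1})$. Let $\xi_i^+,\eta_i^+$ be their conditional means given $(M,U_{i+1}^n)$.

Take two copies of $U^n$ that are independent given $M$, and a uniform index $i$. By a fair coin, let $(\xi,\eta)$ be $(\xi_i^-,\eta_i^+)$ or $(\xi_i^+,\eta_i^-)$. The first entry is evaluated on the first copy and the second entry on the second copy. Put $\Lambda=E-2\mathbb Eh(Z)$.

Average the chain rule over the two directions, and apply Lemma 2(3). For $t\ge0$ this gives
$$\tfrac1nH_Q(\mathbf{XY}|M)\le2\mathbb Eh(Z)+\mathbb E\,\Xi_t(Z)+tr. \tag{21}$$

**Recouplings.** Let $K$ assign to each pair of means a coupling $K_{\xi,\eta}$ of two signs with those means. We claim that some recoupling $Q'$ satisfies
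$$\tfrac1nH_{Q'}(\mathbf{XY}|M)\ge\mathbb EH(K_{\xi,\eta}),\qquad\tfrac1n\mathbb E_{Q'}d(\mathbf X,\mathbf Y)=\mathbb EK_{\xi,\eta}(X\ne Y). \tag{22}$$

We apply the opposite-order construction of [8] to two copies of $U^n$. Condition on $M$, and define conditional laws arbitrarily on null histories. Set $T=\prod_iT_i$, where
$$T_i=K_{\xi_i^-,\eta_i^+}(x_i,\tilde y_i)\;Q(y_i|u^{i-1},x_i)\;Q(\tilde x_i|\tilde u_{i+1}^n,\tilde y_i).$$
Each $T_i$ couples $Q(u_i|u^{i-1})$ with $Q(\tilde u_i|\tilde u_{i+1}^n)$. Summing out $\tilde u_1,\tilde u_2,\dots$ in this order, or $u_n,u_{n-1},\dots$ in this order, shows that both marginals of $T$ are $Q$. Summing out only $\tilde u_1,\dots,\tilde u_{i-1}$ and $u_n,\dots,u_{i+1}$ leaves $Q(u^{i-1})\,T_i\,Q(\tilde u_{i+1}^n)$.

So the two histories are independent, and $T_i$ is the conditional law of the $i$th letters given them. In particular,
$$H(T)=\sum_i\big[\mathbb EH(K_{\xi_i^-,\eta_i^+})+H_Q(Y_i|U^{i-1},X_i)+H_Q(X_i|U_{i+1}^n,Y_i)\big].$$
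On the other hand,
$$H(T)\le H_T(\mathbf X,\tilde{\mathbf Y})+H_Q(\mathbf Y|\mathbf X)+H_Q(\mathbf X|\mathbf Y).$$
The last two terms are at most the corresponding sums above. Hence $H_T(\mathbf X,\tilde{\mathbf Y})\ge\sum_i\mathbb EH(K_{\xi_i^-,\eta_i^+})$. Now mix the law of $(M,\mathbf X,\tilde{\mathbf Y})$ equally with the one obtained by reversing both orders. This gives (22).

**Inequalities (5) and (7).** By the Gibbs inequality,
$$D(Q\|P_{M\mathbf{XY}})=D(Q_{\mathbf{XY}}\|P)\le n(1+1/\beta)D(r\|\epsilon)+D_{1+\beta}(\pi^n\|P).$$
With (20) and (21), this gives (5) up to $o(1)$. Inequality (7) follows from $nR\ge I_Q(M;\mathbf{XY})$ and (21).

**Inequality (6).** Let $\alpha=1+s<\infty$. We have
$$\sum P_{M\mathbf{XY}}^{1+s}(\pi^n)^{-s}\le e^{sD_\alpha(P\|\pi^n)}.$$
Apply the Gibbs inequality with a recoupling $Q'$, and use $H_Q(M)\le nR$. This gives
$$R+\alpha'E\ge\log\frac2{\bar\epsilon}+\frac1n\Big[\frac1sH_{Q'}(\mathbf{XY}|M)+L\,\mathbb E_{Q'}d\Big]-o(1).$$
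For $\alpha=\infty$, the same bound holds without the entropy term, since $P_{M\mathbf{XY}}\le e^{o(n)}\pi^n$ pointwise.

For finite $\alpha$, use (22) with the couplings that attain $\Xi_{-sL}$, followed by Lemma 2(3). For $\alpha=\infty$, use the couplings with $\mathbb P(X\ne Y)=1-|S|$. Both cases give (6) up to $o(1)$.

**Inequality (8).** By (20) and the Gibbs inequality, every recoupling satisfies
$$nE\ge H_{Q'}(\mathbf{XY}|M)-t'\,\mathbb E_{Q'}d-\log\mathbb E_Pe^{-t'd}. \tag{23}$$
Use (22) with the couplings that attain $\Xi_{t'}$. At $t'=0$ this gives $\Lambda\ge0$ for every $\alpha$. For $\alpha=\infty$ we have $\mathbb E_Pe^{-t'd}\le e^{o(n)}(\bar\epsilon+\epsilon e^{-t'})^n$, which gives (8) up to $o(1)$.

**Inequality (9).** We claim that every law $\mu$ on $\{\pm1\}^n$ with coordinate means $m_i$ has a self-coupling such that
$$-I(\mathbf X;\mathbf Y)-t'\,\mathbb Ed\ge\sum_i\Xi_{t'}(m_i^2). \tag{24}$$
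The argument uses positive semidefiniteness in the way familiar from Sinkhorn divergences [13].

By compactness we may assume $\mu>0$. The matrix $\mathsf K=(e^{-t'd(\mathbf x,\mathbf y)})$ is positive semidefinite and has positive entries. By symmetric matrix scaling [14], there is $f>0$ with $f\cdot\mathsf Kf=\mu$. For the coupling $f(\mathbf x)\mathsf K(\mathbf x,\mathbf y)f(\mathbf y)$, the left side of (24) equals $2\mathbb E_\mu\log\mathsf Kf$.

Let $f_0$ be the corresponding function for the product law with the same means. Then $\log\mathsf Kf_0$ is a sum of functions of single coordinates, so $2\mathbb E_\mu\log\mathsf Kf_0=\sum_i\Xi_{t'}(m_i^2)$. Since $\langle f,\mathsf Kf\rangle=\langle f_0,\mathsf Kf_0\rangle=1$, the inequalities of Jensen and Cauchy–Schwarz give
$$\mathbb E_\mu\log\frac{\mathsf Kf_0}{\mathsf Kf}\le\log\langle f,\mathsf Kf_0\rangle\le0.$$
This proves (24).

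When $r=0$, we have $\mathbf X=\mathbf Y$ under $Q$. Hence
$$H_Q(\mathbf X|M)=n\mathbb Eh(Z),\qquad\mathbb E[\xi\eta]=\tfrac1n\sum_i\mathbb E\big[\mathbb E_Q[X_i|M]^2\big].$$
Apply (24) given each value of $M$, and insert the result in (23). Convexity of $\Xi_{t'}$ gives (9) up to $o(1)$.

Finally, $\Lambda$ is bounded by (5). Pass to a subsequence along which $\Lambda$ and the law of $(\xi,\eta)$ converge. All the integrands are continuous on $[-1,1]^2$, so the limits satisfy (5)–(9) exactly. Uniformity of $M$ was not used. ∎
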